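# Nonnegativity Sharpens Quantile Construction: Exact Rates for Clipped and Rearranged Polynomials

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li (2026) constructs a nonnegative quantile function from $R$ supplied L-moments by forming their Legendre expansion, clipping it at zero and rearranging it. This repair cannot increase integrated squared error. We determine how far it can decrease the worst-case error. For responses in $[0,1]$, no reconstruction from the first $R$ exact L-moments improves on the order $R^{-1}$ of the plain expansion. If the coefficients are chosen freely for the target and the response has a fixed probability mass at zero, the exact order becomes $R^{-4/3}$. Neither clipping nor rearrangement improves the order alone. The order $R^{-4/3}$ persists when boundedness is replaced by a bound on any moment of order above two. The gain requires large coefficients: for bounded responses, coefficients of polynomial size improve $R^{-1}$ only by a factor $\sqrt{\log R}$. Finally, consider matching a shifted gamma quantile function to a fixed tolerance with free coefficients. The longest attainable return period is exponential in $R$ if the support begins below the tolerance, and is $R^{2+o(1)}$ if it begins above.

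**Keywords:** Equilibrium measure; extreme quantiles; L-moments; lower bounds; monotone rearrangement; polynomial approximation.

## 1 Introduction

Daily rainfall, flow in an intermittent stream and insured losses are often zero and occasionally very large. Decisions about reservoirs or reserves depend on the large values, so a predictive distribution must describe them well. Polynomial descriptions of a quantile function are convenient, but they handle jumps and long tails poorly. It is natural to ask whether knowing the lower bound of a response can relieve these difficulties.

Li (2026) argues that nonnegativity can inform the upper tail, and proposes a construction in which the question can be made precise. The construction combines $R$ L-moments, each selected from a family of fitted models, into a polynomial. The polynomial is then *repaired*: it is clipped at zero and rearranged into increasing order. Proposition 3 of that paper bounds the quantile integrated squared error (QISE) by the error before repair. Its diagnostics also show that eight exact L-moments leave substantial error at extreme quantiles. This leaves open whether the limitation comes from the bound, from the L-moments, or from the family of repaired polynomials.

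We first show that L-moments impose a limit of their own (Section 2). We construct nonnegative distributions that share their first $R$ L-moments and are as far apart, in order, as the worst-case truncation error for the classes in Table 1. No other repair can therefore improve these orders from the same inputs.

We then allow the coefficients to be chosen freely for the target (Section 4). For responses in $[0,1]$ with a fixed probability mass at zero, the best worst-case QISE has order exactly $R^{-4/3}$. An explicit construction attains this order, and a lower bound based on equilibrium measures (Section 3) shows that it cannot be improved. The two bounds match uniformly in the mass at zero and in the permitted magnitude of the polynomial.

The effect is larger in the upper tail (Section 5). With a fixed mass at zero, the order remains $R^{-4/3}$ under a bound on any moment of order $s>2$, whereas the L-moment exponent tends to zero as $s\downarrow2$. For shifted gamma responses, the distance from zero to the support decides whether return periods of roughly quadratic or of exponential length can be represented.

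| Construction | $0\le Y\le1$ | $\mathbb EY^s\le1$, $2<s<4$ |
|---|---|---|
| Best reconstruction from $R$ exact L-moments | $R^{-1}$ | $R^{-(2-4/s)}$ |
| Free coefficients, rearranged only | $R^{-1}$ | $R^{-(2-4/s)}$ |
| Free coefficients, clipped and rearranged | $R^{-4/3}$ | $R^{-4/3}$ |

**Table 1.** Exact orders of worst-case QISE over nonnegative responses with $\Pr(Y=0)\ge\alpha$, for fixed $\alpha\in(0,1/2]$.

These results give repair a role in approximation. Clipping hides a region in which the polynomial may be very negative, and rearrangement lets that region be placed anywhere. Together they give the polynomial finer resolution than its degree would otherwise permit. All results concern approximation of a given distribution and involve no sampling error.

**Related work.** The Legendre expansion of a quantile function is due to Sillitto (1969), and its L-moment form to Hosking (1990). Chernozhukov et al. (2009, 2010) show that rearrangement improves approximations of monotone functions. Their inequality and Li's Proposition 3 are the closest earlier results, and both compare one function before and after repair. QISE is also a squared Wasserstein distance. Sagiv (2020) and Baptista et al. (2023) bound such distances by the error in approximating a transport map, and the latter note that any map generating the target may be used. We use that freedom. Corollary 1 shows that, for unclipped polynomials, no choice of map improves the first row of Table 1. We are not aware of earlier sharp rates for clipped and rearranged polynomials.

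Several tools are borrowed. Moment matching at Chebyshev nodes is classical (see, e.g., Kong and Valiant, 2017). Our narrow dips exploit the growth of Chebyshev polynomials outside their interval, as in the window of Dolph (1946). The lower bound uses the Bernstein inequality of Baran (1992) and Totik (2001), and a doubling argument of the kind in Poláčik et al. (2007). The return-period construction follows the idea of pulse-width modulation.

## 2 Base construction and motivation

Let $P_j^*$ be the shifted Legendre polynomial of degree $j$. The L-moments of a quantile function $Q$ are $L_r(Q)=\int_0^1QP_{r-1}^*$. Given coefficients $\widetilde L_1,\dots,\widetilde L_R$, Li's construction is

$$
p=\sum_{r=1}^R(2r-1)\widetilde L_rP_{r-1}^*,\qquad \widehat Q_p=\mathcal R\{p_+\}.\tag{1}
$$

Here $p_+=\max(p,0)$, and $\mathcal Rf$ is the quantile function of $f(U)$ for $U$ uniform on $(0,1)$. As the coefficients vary, $p$ ranges over the space $\mathcal P_R$ of real polynomials of degree less than $R$. Norms are taken on $[0,1]$, and $|A|$ is the Lebesgue measure of a set $A$. Positive constants $c,C$ may change between lines, and $\asymp$ denotes bounds in both directions up to such constants.

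Rearrangement is a contraction in $L^2$ and $L^\infty$ (see Chernozhukov et al., 2009). Hence

$$
\operatorname{QISE}(p,Q):=\|\widehat Q_p-Q\|_2^2\le\|p_+-f\|_2^2\qquad\text{whenever }\mathcal Rf=Q.\tag{2}
$$

For $Q\ge0$, taking $f=Q$ gives Li's bound

$$
\operatorname{QISE}(p,Q)\le\sum_{r\le R}(2r-1)\{\widetilde L_r-L_r(Q)\}^2+\sum_{r>R}(2r-1)L_r(Q)^2.\tag{3}
$$

For $\alpha\in[0,1/2]$ and $s\in(2,\infty]$, let $\mathcal Q(\alpha,s)$ contain the nonnegative quantile functions with $Q=0$ on $(0,\alpha]$ and $\|Q\|_s\le1$. Put $\rho(s)=\min(1,2-4/s)$.

**Proposition 1 (The L-moment limit).** *For every $R\ge1$, there are $Q_0,Q_1\in\mathcal Q(\alpha,s)$ with the same first $R$ L-moments and $\|Q_0-Q_1\|_2^2\ge cR^{-\rho(s)}$. If $s\ne4$, the last sum in (3) is at most $CR^{-\rho(s)}$ throughout $\mathcal Q(\alpha,s)$. The constants depend only on $s$.*

A reconstruction from exact L-moments gives the same answer for $Q_0$ and $Q_1$, so its squared error for one of them is at least $cR^{-\rho(s)}/4$. The proof is in Supplement S1.

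Inequality (2), however, permits functions $f$ other than $Q$. The zeros of $Q$ can be moved to any part of the unit interval, and on that part $p$ only needs to be nonpositive. This observation motivates the constructions below.

## 3 The potential-theoretic view of polynomial resolution

We recall what limits the steepness of a polynomial $p$ of degree at most $n$. Write $T_n$ for the Chebyshev polynomial. The following three bounds are classical (Borwein and Erdélyi, 1995, Chapter 5).

- Markov's inequality gives $\|p'\|_\infty\le2n^2\|p\|_\infty$.
- Remez's inequality gives $\|p\|_\infty\le T_n(2/v-1)$ if $|p|\le1$ on a subset of $[0,1]$ of measure $v>0$.
- For real $u\notin[0,1]$, $|p(u)|\le\|p\|_\infty|T_n(2u-1)|$.

A clipped polynomial needs to be bounded only on a union $K=\bigcup_{i=1}^k[a_i,b_i]$ of disjoint nondegenerate intervals. The equilibrium probability measure $\mu$ of $K$ has density

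$$
\omega(x)=\frac1\pi\,\frac{\prod_{i<k}|x-\xi_i|}{\prod_{i\le k}|(x-a_i)(x-b_i)|^{1/2}},\qquad\text{for some }\xi_i\in(b_i,a_{i+1}).\tag{4}
$$

Its potential $V(z)=\int\log|z-t|\,d\mu(t)$ equals a constant $V_K$ on $K$. For $x$ in the interior of $K$ and $z\in\mathbb C$,

$$
|p'(x)|\le\pi n\,\omega(x)\max_K|p|,\qquad |p(z)|\le e^{n\{V(z)-V_K\}}\max_K|p|.\tag{5}
$$

Formula (4) and the first inequality are equations (6) and (12) of Kalmykov et al. (2021). The second is the Bernstein–Walsh inequality (Ransford, 1995, Theorem 5.5.7). Since $\omega$ is unbounded at each endpoint, a gap in $K$ permits steep changes beside it. Since $\mu$ has mass one, the gaps must share this benefit.

The Fejér polynomial $F_n(v)=\{1-T_n(1-2v)\}/(2n^2v)$, of degree $n-1$, produces such changes. It satisfies

$$
F_n(\sin^2\theta)=\Big(\frac{\sin n\theta}{n\sin\theta}\Big)^2,\qquad F_n(-\sinh^2t)=\Big(\frac{\sinh nt}{n\sinh t}\Big)^2.
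$$

Consequently, for $0<v\le1$ and $t\ge0$,

$$
0\le F_n(v)\le\min\Big(1,\frac1{n^2v}\Big),\qquad
\max\Big(1,\frac{e^{2(n-1)t}}{n^2}\Big)\le F_n(-\sinh^2t)\le e^{2nt}.\tag{6}
$$

We also use the Jackson polynomial $\mathcal J_nf$, of degree at most $n$, obtained by convolving $f(\cos^2(\theta/2))$ with Jackson's kernel (DeVore and Lorentz, 1993, Chapter 7). The kernel is a probability density with first absolute moment at most $C/n$. Thus $0\le f\le1$ implies $0\le\mathcal J_nf\le1$, and

$$
\|\mathcal J_nf-f\|_\infty\le C\operatorname{osc}(f,1/n),\qquad \|\mathcal J_nf-f\|_1\le C\operatorname{TV}(f)/n.\tag{7}
$$

Here $\operatorname{osc}(f,h)=\sup_{|u-v|\le h}|f(u)-f(v)|$ and TV denotes total variation. The first bound also holds with oscillation measured in $\theta$.

## 4 Integrated quantile error

### 4.1 The exact rate for bounded responses

For $D\in[1,\infty]$, define

$$
\mathcal E_R(\alpha,s,D)=\sup_{Q\in\mathcal Q(\alpha,s)}\ \inf_{p\in\mathcal P_R,\ \|p\|_\infty\le e^D}\operatorname{QISE}(p,Q).
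$$

The case $D=\infty$ places no restriction on the coefficients.

**Theorem 1 (Exact gain from repair).** *With absolute constants, for all $R\ge1$, $\alpha\in[0,1/2]$ and $D\in[1,\infty]$,*

$$
\mathcal E_R(\alpha,\infty,D)\asymp\frac1{R\,\min\{(1+\alpha R)^{1/3},\,D^{1/2}\}}.
$$

The construction divides the response range into $m$ equal bands and spends the mass at zero on gaps between them. Polynomial approximation within the bands costs order $1/(mR)$. Sending the polynomial below zero in all the gaps costs order $m^2/(\alpha R^2)$. These costs balance at $m\asymp(\alpha R)^{1/3}$. The polynomial then has magnitude up to $e^{Cm^2}$, which explains the role of $D$. Proofs for this section are in Supplements S2 and S3.

The parameter $D$ also measures coefficient size, because

$$
\max_r|\widetilde L_r|\le\|p\|_\infty\le R^2\max_r|\widetilde L_r|.
$$

For fixed $\alpha>0$, the full gain therefore requires coefficients of size $\exp(cR^{2/3})$. If they are bounded by a fixed positive power of $R$, the exact order is $1/(R\sqrt{\log R})$. A nonnegative distribution has $|L_r|\le L_1$. Thus even oracle selection of L-moments from candidates with bounded means gains at most a factor of order $\sqrt{\log R}$ in the worst case.

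### 4.2 A least favorable family

Call a quantile function an *$m$-comb* if $0\le Q\le1/4$ on $(0,1/2]$ and

$$
Q(u)=\lceil2mu\rceil/(2m),\qquad 1/2<u<1.
$$

Its upper half consists of $m$ equally likely values, which we call its *teeth*.

**Proposition 2 (Comb lower bound).** *There are absolute constants $c>0$ and $m_0$ with the following property. Let $m_0\le m\le R^{1/3}$, let $Q$ be an $m$-comb, and let $p\in\mathcal P_R$ satisfy at least one of*

$$
\text{(a) }\ |\{u\in[0,1]:p(u)<-1\}|\le m^3/R,\qquad\text{(b) }\ \|p\|_\infty\le e^{m^2}.
$$

*Then $\operatorname{QISE}(p,Q)\ge c/(mR)$.*

A polynomial that is bounded on long intervals must pass between teeth at its ordinary resolution. One that is bounded only on short intervals must repeatedly cross a wide range of values that the comb does not take. Under either condition, both alternatives incur the stated error.

**Corollary 1 (Both repairs are needed).** *For $\alpha\in[0,1/2]$ and $s\in(2,\infty]$,*

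$$
\sup_{Q\in\mathcal Q(\alpha,s)}\inf_{p\in\mathcal P_R}\|\mathcal Rp-Q\|_2^2\ge cR^{-\rho(s)},\qquad
\sup_{Q\in\mathcal Q(\alpha,\infty)}\inf_{p\in\mathcal P_R}\|p_+-Q\|_2^2\ge cR^{-1}.
$$

### 4.3 Responses without a mass at zero

Probability near zero can replace probability at zero, with a smaller gain.

**Corollary 2 (The lower tail sets the exponent).** *For $\beta>0$, with constants depending only on $\beta$,*

$$
\sup_{Q:\ 0\le Q(u)\le u^\beta}\ \inf_{p\in\mathcal P_R}\operatorname{QISE}(p,Q)\asymp R^{-(2+4\beta)/(2+3\beta)}.
$$

The exponent increases from $1$ to $4/3$ as the distribution concentrates near its bound. It equals $6/5$ at $\beta=1$.

## 5 Upper tails

### 5.1 Heavy tails

**Theorem 2 (An exponent independent of the tail).** *For fixed $\alpha\in(0,1/2]$ and $s\in(2,\infty]$, with constants depending only on $\alpha$ and $s$,*

$$
\mathcal E_R(\alpha,s,\infty)\asymp R^{-4/3}.
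$$

Each dyadic range of large responses is assigned its own short interval, outside which its polynomial is nonpositive. Shortening an interval increases the required degree only logarithmically. This is why a heavy tail does not change the exponent (Supplement S4).

### 5.2 Extreme quantiles

For a tolerance $\eta>0$, define the longest attainable return period by

$$
H_R(\eta)=\sup\big\{\tau\ge1:\ \text{some }p\in\mathcal P_R\text{ has }|\widehat Q_p-Q|\le\eta\text{ on }(0,1-1/\tau]\big\}.
$$

We consider nonnegative $Q$ for which $\phi(z)=Q(1-e^{-z})$ satisfies

$$
\phi\text{ is uniformly continuous on }(0,\infty),\qquad\liminf_{z\to\infty}\{\phi(z+1)-\phi(z)\}>0.\tag{8}
$$

The shifted gamma distributions in Li's simulations satisfy (8), because $\phi$ extends continuously to zero and $\phi'$ tends to the scale parameter. Write $q_0=Q(0+)$ for the lower end of the support.

**Theorem 3 (Return periods).** *Under (8), the following hold for all large $R$, with constants depending on $Q$ and $\eta$.*

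1. *If $\eta>q_0$, then $e^{cR}\le H_R(\eta)\le e^{CR}$.*
2. *If $0<\eta<q_0$, then $cR^2\le H_R(\eta)\le CR^2\log R$.*

*If clipping is omitted from (1), the bounds in part 2 hold for every $\eta>0$.*

When $\eta>q_0$, a small part of the lower tail may be reported as zero. We use the freed interval for a sequence of peaks with increasing heights and geometrically decreasing widths. Rearrangement collects these peaks into the upper tail. When $\eta<q_0$, no such interval is available. The proof is in Supplement S5.

### 5.3 Discussion

For the classes in Table 1, Li's bound has the best possible worst-case order when its inputs are exact L-moments. The repaired family is more expressive than that bound indicates, and the gain is governed by the probability near zero. The coefficients that realize the full gain are very large and are not estimates of the target's L-moments. We do not propose a validation rule for them or claim an improvement at a small order such as $R=8$. The boundary case $\eta=q_0$ and the logarithmic gap in part 2 of Theorem 3 remain open.

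## Supplement

### S1 Proof of Proposition 1

**Lower bound.** Let $N=4R$, $v_j=\sin^2(j\pi/2N)$ and $u_j=1-v_j/4$ for $0\le j\le N$. Discrete Chebyshev orthogonality gives $\sum''_j(-1)^jq(v_j)=0$ for polynomials $q$ of degree less than $N$. The double prime halves the terms $j=0,N$.

For a polynomial $k$ of degree at most $2R$, nonnegative on $[0,1]$, put

$$
Q_i(u)=\sum\nolimits''_{j\equiv i\ (\mathrm{mod}\ 2)}k(v_j)\mathbf 1\{u>u_j\},\qquad i=0,1.
$$

Both are quantile functions vanishing on $(0,3/4]$. Taking $q(v)=k(v)\int_{1-v/4}^1P_{r-1}^*$ shows that their first $R$ L-moments agree. Their difference jumps by $\pm k(v_j)$ at $u_j$ for $0<j<N$, so

$$
\|Q_0-Q_1\|_2^2\ge\tfrac14k(v_j)^2\min(u_{j-1}-u_j,\ u_j-u_{j+1}).
$$

For $s\ge4$, take $k(v)=F_R((v-1/2)^2)$. By (6), $k(v_j)\le\min\{1,C(j-2R)^{-2}\}$, so $\|Q_i\|_\infty\le C$. The jump at $j=2R$ gives squared distance at least $c/R$.

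For $s<4$, take $k=F_R$. Then $k(v_j)\le C/j^2$, so $Q_i(u)\le C/(1+R\sqrt{1-u})$ and $\|Q_i\|_s\le CR^{-2/s}$. Since $k(v_1)\ge4/\pi^2$, the jump at $j=1$ gives squared distance at least $c/R^2$.

In each case, dividing both functions by $\max_i\|Q_i\|_s$ gives the claim.

**Upper bound.** The ordinary Legendre polynomials satisfy $\int_x^1P_n=(1-x^2)P_n'(x)/\{n(n+1)\}$ and $|P_n'(x)|\le Cn^{1/2}(1-x^2)^{-3/4}$ (Szegő, 1975, Theorem 7.32.2). Hence $|\int_{1-v}^1P_{r-1}^*|\le Cv^{1/4}r^{-3/2}$ for $r\ge2$. The squared truncation error of $\mathbf 1_{(1-v,1)}$ is therefore at most $\min(v,C\sqrt v/R)$.

Write $Q=\int_0^\infty\mathbf 1_{(1-S(y),1)}\,dy$, where $S(y)=|\{Q>y\}|\le\min(1,y^{-s})$. By Minkowski's inequality, the $L^2$ truncation error of $Q$ is at most

$$
C\int_0^\infty\min\{S(y)^{1/2},\ R^{-1/2}S(y)^{1/4}\}\,dy.
$$

This is at most $CR^{-1/2}$ for $s>4$. For $s<4$, splitting at $y=R^{2/s}$ gives $CR^{2/s-1}$. ∎

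### S2 Proof of Proposition 2

Constants in this section are absolute, and $m_0$ is taken sufficiently large. Put $\varepsilon=\operatorname{QISE}(p,Q)$ and $\Delta=1/(2m)$. We may assume $\varepsilon\le1/(mR)$.

Let $\mathcal A$ be the union of $[0,1/4]$ and the teeth. Since $p_+$ and $\widehat Q_p$ have the same distribution,

$$
\varepsilon\ge\int_0^1\operatorname{dist}(p_+(u),\mathcal A)^2\,du.\tag{9}
$$

Let $X\subset[0,1]$ be the set on which $p$ is within $\Delta/4$ of a tooth. Chebyshev's inequality gives $|X|\ge1/2-16\varepsilon/\Delta^2\ge2/5$.

Let $K$ be the set $\{u\in[0,1]:-1\le p(u)\le3\}$ with isolated points removed. Call its components *islands*. Let $\mu$ and $\omega$ be its equilibrium measure and density, and put $\gamma=1-|K|$.

#### S2.1 The equilibrium density on an island

Differentiate the logarithm of (4). The gap $(b_i,a_{i+1})$ contributes to $2(\log\omega)'(x)$ the amount

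$$
\int_{b_i}^{\xi_i}\frac{dt}{(x-t)^2}-\int_{\xi_i}^{a_{i+1}}\frac{dt}{(x-t)^2}.
$$

Up to sign, the two outer endpoints contribute the same integral over the two unbounded gaps. Thus

$$
2|(\log\omega)'(x)|\le\int_{\mathbb R\setminus K}\frac{dt}{(x-t)^2}.
$$

Consider an island $I=[a,b]$ with length $w$ and midpoint $x_I$. Put $\gamma_I=|[a-w,b+w]\setminus K|\le2w$ and $d(x)=\min(x-a,b-x)$. For $x\in(a,b)$, the last integral is at most

$$
\frac4w+\frac1{d(x)}-\frac1{d(x)+\gamma_I}.
$$

Integration from $x_I$ gives $|\log\{\omega(x)/\omega(x_I)\}|\le1+\frac12\log\{1+\gamma_I/d(x)\}$. In particular, $\omega\asymp\omega(x_I)$ on the middle half of $I$, so $\omega(x_I)\le C\mu(I)/w$. Therefore

$$
\omega(x)\le C\,\frac{\mu(I)}w\sqrt{1+\frac{\gamma_I}{d(x)}},\qquad x\in(a,b).\tag{10}
$$

Call $x\in X$ *regular* if the following hold:

- $x\in[1/40,39/40]$;
- $d(x)\ge w/40$ in the island containing $x$;
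- for all $r>0$, $\mu([x-r,x+r])\le C_1r$ and $|([x-r,x+r]\cap[0,1])\setminus K|\le C_1\gamma r$.

Each of the first two conditions removes measure at most $1/20$. By the weak-type Hardy–Littlewood maximal inequality, so does the third for a suitable absolute $C_1$. The regular points thus have measure at least $1/4$.

Call an island *short* if $w\le400/m$, and *long* otherwise. The regular points in islands of at least one of these types have measure at least $1/8$. We treat the two cases separately.

#### S2.2 Short islands

In this case, the short islands containing a regular point have total length at least $1/8$. There are therefore at least $cm$ of them.

Let $I=[a,b]$ be one. For large $m_0$ we have $w\le1/80$, so $I\subset[1/80,79/80]$. Regularity gives $\mu(I)\le C_1w$ and $\gamma_I\le2C_1\gamma w$.

Now $p(a)\in\{-1,3\}$, while $p\in(1/2,2)$ at the regular point. Hence $I$ contains an interval $Z_I$ on which $p$ stays in, and crosses, one of the bands $[1/3,2/5]$ and $[2,3]$. Write $\ell_I=|Z_I|$. Both bands have width at least $1/15$ and distance at least $1/12$ from $\mathcal A$. By (9),

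$$
\varepsilon\ge c\sum_I\ell_I.
$$

**Under (a).** We have $\gamma\le m^3/R+|\{p>3\}|\le m^3/R+\varepsilon\le2m^3/R$, so $\gamma_I\le Cm^2/R$. Integrating the first bound of (5) over $Z_I$ and using (10) gives

$$
\tfrac1{15}\le CR\big(\ell_I+\sqrt{\gamma_I\ell_I}\big).
$$

Thus $\ell_I\ge c/(m^2R)$. Summing over at least $cm$ islands gives $\varepsilon\ge c/(mR)$.

**Under (b).** Put $h=\min(w,m^2/R)$. We claim that $\ell_I\ge ch/m^4$. This is immediate if $\ell_I\ge h$. Otherwise choose an interval $I'$ of length $h$ with $Z_I\subset I'\subset I$.

Consider the disc of radius $m^2/R\le1/160$ about the midpoint of $I'$. On this disc, the second bound of (5) for the set $[0,1]$ gives $|p(z)|\le e^{m^2+CR|\operatorname{Im}z|}\le e^{Cm^2}$. The interval $I'$ lies in the concentric disc of half the radius. Hence a Taylor polynomial of degree at most $Cm^2$ is within $1/100$ of $p$ on $I'$. It is bounded by $4$ on $I'$ and changes by at least $1/15-1/50$ across $Z_I$. Markov's inequality on $I'$ proves the claim.

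Since $w\le400/m$ and $m^3\le R$, we have $h\ge wm^3/(400R)$. So $\ell_I\ge cw/(mR)$, and summation again gives $\varepsilon\ge c/(mR)$.

#### S2.3 Long islands

Let $x$ be a regular point of a long island. For $|y-x|\le5/m$ we have $d(y)\ge w/80$, so (10) gives $\omega(y)\le C$. It follows that $\mu([y-r,y+r])\le Cr$ for all $r>0$ whenever $|y-x|\le4/m$. Indeed, the density bound applies for $r\le1/m$, and regularity of $x$ applies for larger $r$. For such $y$ and real $v$,

$$
V(y+iv)-V_K=\frac12\int\log\Big(1+\frac{v^2}{(y-t)^2}\Big)d\mu(t)\le C\int_0^\infty\log\Big(1+\frac{v^2}{r^2}\Big)dr\le C|v|.
$$

Put $f(z)=p(x+z/R)$. By (5) and Cauchy's estimate,

$$
|f'(z)|\le Ce^{C|\operatorname{Im}z|},\qquad|\operatorname{Re}z|\le3R/m.\tag{11}
$$

Suppose first that $p$ stays within $\Delta/2$ of the tooth nearest $p(x)$ throughout $[x-1/m,x+1/m]$. That tooth has probability $\Delta$, and all other values of $Q$ are at least $\Delta$ away from it. Then $\varepsilon\ge(2/m-\Delta)\Delta^2/4\ge c/(mR)$, and the proof is complete.

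We may therefore assume that, for each such $x$, some $|t_1|\le R/m$ has $\operatorname{dist}(f(t_1),\Delta\mathbb Z)=\Delta/2$. We claim that

$$
\int_{|t|\le3R/m}\operatorname{dist}(f_+(t),\mathcal A)^2\,dt\ge c\Delta^2.\tag{12}
$$

If $f$ takes the value $2/5$ on $|t|\le2R/m$, then (11) keeps it within $1/20$ of that value on an interval of fixed length. This gives (12). Otherwise $f>2/5$ on $|t|\le2R/m$, and there $\operatorname{dist}(f_+,\mathcal A)\ge\operatorname{dist}(f,\Delta\mathbb Z)$. If $|f'|\le\Delta$ on $[t_1-1/4,t_1+1/4]$, the latter distance is at least $\Delta/4$ on that interval, which also gives (12).

In the remaining case, start at a point of that interval with $|f'|>\Delta$. Whenever a real point within distance $m$ has more than twice the current value of $|f'|$, move there. By (11), there are at most $C\log m$ moves. Since $Cm\log m\le m^2\le R/m$, all points examined lie in $|t|\le2R/m$. We arrive at a point $t_0$ with

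$$
M:=|f'(t_0)|\ge\Delta,\qquad |f'|\le2M\ \text{ on }[t_0-m,t_0+m].
$$

Apply the two-constants theorem (Ransford, 1995, Theorem 4.3.7) to $\log\{|f'|/(2M)\}$ in the upper and lower half-discs of radius $m$ about $t_0$. This subharmonic function is nonpositive on the diameter and, by (11), at most $Cm$ on the arcs. At points with $|z-t_0|\le1$, the relevant arc has harmonic measure at most $C/m$. Hence $|f'|\le CM$ on this unit disc.

Cauchy's estimate now gives $M/2\le|f'|\le2M$ on a real interval of fixed length about $t_0$. Its image has length at least $cM\ge c\Delta$. The average of $\operatorname{dist}(\cdot,\Delta\mathbb Z)^2$ over that image is therefore at least $c\Delta^2$. Changing variables proves (12).

Finally, choose a maximal family of regular points in long islands with mutual distances greater than $6/m$. It has at least $m/96$ members. Their neighborhoods of radius $3/m$ are disjoint, and each contributes at least $c\Delta^2/R$ to (9). Thus $\varepsilon\ge cm\Delta^2/R\ge c/(mR)$. ∎

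### S3 Proofs of Theorem 1 and its corollaries

#### S3.1 Upper bound

For $R<4$, use $p=0$. Otherwise put

$$
n=\lfloor R/4\rfloor,\qquad m=\max\big(1,\lfloor\min\{(\alpha n)^{1/3},(D/3)^{1/2}\}\rfloor\big),\qquad g=m^2/n.
$$

Then $(m-1)g\le\alpha$ and $m\asymp\min\{(1+\alpha R)^{1/3},D^{1/2}\}$.

Divide $(\alpha,1)$ into $m$ consecutive, possibly empty intervals, with $(j-1)/m\le Q\le j/m$ on the $j$th. Slide these pieces of the graph of $Q$ to the left, opening a gap $G_j=(a_j,b_j)$ of length $g$ between pieces $j$ and $j+1$. The initial zero stretch shortens by $(m-1)g$. Fill $G_j$ with the value $j/m$, and call the resulting nondecreasing function $f$. If $K$ is the complement of the gaps in $[0,1]$, then $\mathcal R(f\mathbf 1_K)=Q$.

Since $g\ge1/n$, we have $\operatorname{osc}(f,1/n)\le2/m$. Multiplying the two bounds in (7) gives $\|\mathcal J_nf-f\|_2^2\le C/(mn)$. Define

$$
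W_j(u)=F_n\big((u-a_j)(u-b_j)\big)^2,\qquad p=\mathcal J_nf-\sum_{j<m}W_j\in\mathcal P_R.\tag{13}
$$

By (6), $W_j\ge1$ on $G_j$, so $p_+=0$ on every gap. At distance $t>0$ from $G_j$ within $[0,1]$,

$$
W_j\le\min\big[1,\{n^2t(t+g)\}^{-2}\big].
$$

Hence $\int_KW_j\le4/(n^2g)$. Also $\sum_jW_j\le2+2\sum_{i\ge1}(nig)^{-4}\le5$ on $K$. By (2),

$$
\operatorname{QISE}(p,Q)\le\|p_+-f\mathbf 1_K\|_2^2\le\int_K(p-f)^2\le\frac C{mn}+\frac{Cm}{n^2g}\le\frac C{mn}.\tag{14}
$$

If $m=1$, then $\|p\|_\infty\le1$. Otherwise (6) gives $\|p\|_\infty\le1+(m-1)e^{2ng}\le e^{3m^2}\le e^D$. ∎

#### S3.2 Lower bound

Take

$$
m=\max\big(m_0,\lceil\min\{(\alpha R+16)^{1/3},D^{1/2}\}\rceil\big).
$$

Since $\alpha\le1/2$, we have $m^3\le R$ for all $R\ge R_0$, where $R_0$ is absolute. Use the $m$-comb equal to $0$ on $(0,\alpha]$ and to $1/4$ on $(\alpha,1/2]$.

Let $p\in\mathcal P_R$ have $\|p\|_\infty\le e^D$. We may assume $\operatorname{QISE}(p,Q)\le1/R$, which implies $|\{p\le0\}|\le\alpha+16/R$. By the choice of $m$, condition (a) or (b) of Proposition 2 holds. This gives the required bound $c/(mR)$. Values $R<R_0$ are covered by adjusting $c$, since $\mathcal E_R$ is nonincreasing in $R$. ∎

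#### S3.3 The corollaries

By monotonicity in $R$, it again suffices to consider large $R$.

**Corollary 1.** Use the $m_0$-comb that vanishes on $(0,1/2]$. The quantity $\|\mathcal Rp-Q\|_2^2$ is at least both $|\{p<-1\}|$ and $\operatorname{QISE}(p,Q)$. Either it exceeds $1/R$ or Proposition 2(a) applies, so it is at least $c/R$.

For $s<4$, take $Q=t^{-1/s}\mathbf 1_{(1-t,1)}$ with $t=1/(2R^2)$. Cauchy–Schwarz in (1) gives $\|p\|_\infty\le R\|p\|_2$. Hence $\langle\mathcal Rp,Q\rangle\le2^{-1/2}\|\mathcal Rp\|_2\|Q\|_2$, and

$$
\|\mathcal Rp-Q\|_2^2\ge\tfrac12\|Q\|_2^2\ge cR^{-(2-4/s)}.
$$

For clipping alone, let $Q^\circ$ be the comb of S3.2 with $\alpha=0$ and $D=\infty$. Put $Q=0$ on $(0,1/2]$ and $Q(u)=Q^\circ(2u-1)$ otherwise. Rescaling $(1/2,1)$ and using (2) gives

$$
\|p_+-Q\|_2^2\ge\tfrac12\operatorname{QISE}\big(p((1+\cdot)/2),Q^\circ\big)\ge c/R.\qquad∎
$$

**Corollary 2.** Put $\alpha=\frac12R^{-2/(2+3\beta)}$. Both $\alpha^{1+2\beta}$ and $\alpha^{-1/3}R^{-4/3}$ have the claimed order. Setting $Q$ to zero on $(0,\alpha]$ costs at most $\alpha^{1+2\beta}$ in squared norm. Theorem 1 then gives the upper bound.

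For the lower bound, take $m=\lceil(\alpha R)^{1/3}\rceil$ and the $m$-comb equal to $u^\beta/4$ on $(0,1/2]$. If $|\{p\le0\}|\ge\alpha$, the error is at least $c\alpha^{1+2\beta}$. Otherwise Proposition 2(a) gives $c/(mR)$. Multiplying this comb by $2^{-\beta}$ places it in the required class and multiplies its best error by $4^{-\beta}$. ∎

### S4 Proof of Theorem 2

Theorem 1 gives the case $s=\infty$. It also gives the lower bound for every $s$, since $\mathcal Q(\alpha,\infty)\subset\mathcal Q(\alpha,s)$. It remains to prove the upper bound for finite $s$ and large $R$. Constants may depend on $\alpha$ and $s$.

**A building block.** Let $d\ge4$. Apply S3.1 with $d$ coefficients and $D=\infty$ to a member of $\mathcal Q(\alpha/4,\infty)$, and subtract $F_{2n}(4u(1-u))$ from (13). By (6), the new term has squared norm at most $C/n^2$. Outside $[0,1]$, writing $|2u-1|=\cosh t$, it equals

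$$
\Big(\cosh nt\cdot\frac{\sinh nt}{n\sinh t}\Big)^2\ge\cosh nt\ge|\mathcal J_nf(u)|.
$$

The $W_j$ are nonnegative on $\mathbb R$. By (14), we obtain $P\in\mathcal P_d$ and a function $f^\circ$ with the target distribution such that

$$
\|P_+-f^\circ\|_2^2\le Cd^{-4/3},\qquad\|P\|_\infty\le e^{Cd},\qquad P\le0\text{ outside }[0,1].\tag{15}
$$

**Dyadic ranges.** Let $Q\in\mathcal Q(\alpha,s)$ and $h_j=2^jh_0$. Put

$$
E_0=\{u>\alpha:Q(u)\le h_0\},\qquad E_j=\{h_{j-1}<Q\le h_j\}\quad(j\ge1).
$$

Let $w_0=|E_0|+\alpha/4$, and let $w_j=2h_{j-1}^{-s}\ge2|E_j|$ for $j\ge1$. Fix $h_0\ge1$ so that $\sum_{j\ge1}w_j\le\alpha/4$. Place intervals $I_0,I_1,\dots$ of lengths $w_j$ from left to right, with a gap of length $g_j=\alpha/(4j^2)$ before $I_j$ for $j\ge1$. They fit in $[0,1]$ because $|E_0|\le1-\alpha$.

For a small constant $\kappa\in(0,1/2]$ to be chosen, put

$$
J=\Big\lceil\frac{4\log_2R}{3(s-2)}\Big\rceil,\qquad d_j=\lfloor\kappa R\,2^{-j(s-2)/2}\rfloor\quad(0\le j\le J).
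$$

Then $d_j\ge cR^{1/3}\ge4$. The values of $Q/h_j$ on $E_j$, padded with zeros to total measure $w_j$ and normalized, define a member of $\mathcal Q(\alpha/4,\infty)$.

Apply (15) to it with $d=d_j$, transfer the result to $I_j$, and multiply by $h_j$. This gives a polynomial $p_j$, nonpositive outside $I_j$, and a function $f_j$ on $I_j$, with

$$
\int_{I_j}\{(p_j)_+-f_j\}^2\le Ch_j^2w_jd_j^{-4/3}\le CR^{-4/3}2^{-j(s-2)/3}.\tag{16}
$$

The Chebyshev growth bound gives $\|p_j\|_\infty\le h_je^{Cd_j}(6/w_j)^{d_j}\le e^{C(j+1)d_j}$, with $C$ independent of $\kappa$.

**Joining the pieces.** Let $N=\lfloor R/8\rfloor$ and $S_0=1$. For the gap $(a,b)$ before $I_j$, put

$$
S_j(u)=\frac{\int_0^uF_N((v-a)(v-b))\,dv}{\int_0^1F_N((v-a)(v-b))\,dv}.
$$

By (6), the integrand lies in $[0,1]$ outside the gap and is at least $N^{-2}e^{cNg_j}$ on its middle half. Thus $0\le S_j\le1$ on $[0,1]$. Moreover, $S_j$ is within $2N^2g_j^{-1}e^{-cNg_j}$ of $0$ to the left of the gap and of $1$ to its right. Define

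$$
\chi_j=S_j(1-S_{j+1}),\qquad p=\sum_{j=0}^J\chi_jp_j\in\mathcal P_R.
$$

Because $(j+1)^32^{-j(s-2)/2}$ is bounded, we can fix $\kappa$ so that $C(j+1)d_j\le cNg_{j+1}/2$ for all $j$. On $\bigcup_{i\le J}I_i$, for large $R$,

$$
|\chi_j-\mathbf 1_{I_j}|\,|p_j|\le CR^2(J+1)^2e^{-cR/(J+1)^2}\le R^{-2}.
$$

On the rest of $[0,1]$, every $p_j$ is nonpositive, so $p\le0$. Summing (16) shows that $f=\sum_{j\le J}f_j\mathbf 1_{I_j}$ satisfies $\|p_+-f\|_2^2\le CR^{-4/3}$.

The function $f$ has the distribution of $Q\mathbf 1\{Q\le h_J\}$. The omitted part of $Q$ has squared norm at most $h_J^{2-s}\le R^{-4/3}$. Contraction of rearrangement and the triangle inequality finish the proof. ∎

### S5 Proof of Theorem 3

Uniform continuity gives a constant $L$ with

$$
\phi(z')-\phi(z)\le L(1+z'-z),\qquad z'\ge z\ge0.\tag{17}
$$

#### S5.1 Upper bounds and the quadratic construction

Suppose $p$ attains a large return period $\tau$. By (8), there is a fixed $\lambda>1$ with $Q(1-1/\tau)-Q(1-\lambda/\tau)\ge2\eta+1$. Neither clipping nor increasing rearrangement increases a Lipschitz constant. Markov's inequality therefore gives

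$$
\tau\le2\lambda R^2\|p\|_\infty.\tag{18}
$$

Fix a compact subinterval of $(0,1)$ on which $Q>\eta$. Accuracy there implies $0<p\le C$ on a set of fixed positive measure. Remez's inequality gives $\|p\|_\infty\le e^{CR}$, and (18) proves the upper bound in part 1.

If $\eta<q_0$, or if clipping is omitted, accuracy near $u=0$ forces $p\ge q_0-\eta$ on $[0,1]$. If also $\tau\ge R^2$, then (17) gives $p\le Q(1-R^{-2})+\eta\le C\log R$ outside a set of measure at most $R^{-2}$. Remez's inequality now gives $\|p\|_\infty\le C\log R$, so $\tau\le CR^2\log R$.

For the quadratic lower bound, consider $f(u)=Q(\min(u,1-1/\tau))$. With $u=\cos^2(\theta/2)$, it is the composition of $\phi$ with a $\sqrt\tau$-Lipschitz function of $\theta$. Hence

$$
\|\mathcal J_{R-1}f-f\|_\infty\le C\operatorname{osc}(\phi,2\sqrt\tau/R)\le\eta
$$

when $\tau=cR^2$ with $c$ small. Repair preserves this bound, with or without clipping.

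#### S5.2 The exponential construction

Let $\eta>q_0$. Choose $\alpha\in(0,1/2)$ and $\delta\in(0,L]$ with $Q(\alpha)+3\delta\le\eta$. Then choose $\sigma>0$ with $\operatorname{osc}(\phi,2\sigma)\le\delta$. We will fix a large integer $k$ and a small $\epsilon>0$, both independent of $R$. For a large multiple $N$ of six, put

$$
E(u)=\Big(\frac u{1-\alpha}\Big)^{\lfloor\epsilon N\rfloor},\qquad B(u)=T_N(u/2)E(u).
$$

**Widths.** The extrema of $T_N(u/2)$ divide $[0,1]$ into consecutive cells $I_1,\dots,I_{N/6}$ with lengths of order $1/N$. The substitution $u=2\cos\theta$ shows, uniformly in $j$ and $v>0$, that

$$
|\{u\in I_j:|T_N(u/2)|\le v\}|=\{1+O(1/N)\}\,|I_j|\,a(v),\qquad a(v)=\tfrac2\pi\arcsin\min(v,1).
$$

For $\lambda\ge1$, let $\psi(\lambda)=\sup_{v>0}a(\lambda v)/a(v)$. This function is nondecreasing, is at most $\pi\lambda/2$, and tends to one as $\lambda\downarrow1$.

Put $w_j(\lambda)=|\{u\in I_j:|B|\le\lambda\}|$ and $w_j=w_j(1)$. The function $\log\max(1,E)$ is $2\epsilon N$-Lipschitz. Therefore, for $\lambda\ge1$ and with absolute constants,

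$$
w_j\asymp\frac1{N\max(1,\max_{I_j}E)},\qquad w_j(\lambda)\le(1+C/N)\,\psi(e^{C\epsilon}\lambda)\,w_j.\tag{19}
$$

Let $t_j=\sum_{i\ge j}w_i$, and let $I_J$ contain $1-\alpha/2$. For $j\le J$ and large $N$, the next $\lfloor1/\epsilon\rfloor$ cells exist and have weights comparable to $w_j$. Hence $w_j\le C\epsilon t_{j+1}$. For sufficiently small $\epsilon$ and large $N$, we obtain

$$
t_1\ge1-\alpha,\qquad t_j\le e^{C\epsilon}t_{j+1}\le e^\sigma t_{j+1}\ \ (j\le J),\qquad t_J\le e^{-cN},\tag{20}
$$

where $c$ depends on $\alpha$ and $\epsilon$.

**Heights.** Put $h_j=Q(1-t_{\min(j,J)})$. The step function equal to $h_j$ on $I_j$ has jumps at most $\operatorname{osc}(\phi,C\epsilon)$. By (7), for small $\epsilon$ there is a polynomial $A$ of degree at most $N$ with $|A-h_j|\le\delta$ on every $I_j$. Define

$$
p=A-\delta B^{2k},\qquad\deg p\le4kN.
$$

Fix $j\le J$. We have $p\ge h_j-2\delta$ on $\{|B|\le1\}\cap\bigcup_{i\ge j}I_i$, a set of measure $t_j$. Since $\widehat Q_p$ is continuous,

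$$
\widehat Q_p(1-t)\ge h_j-2\delta\qquad\text{for }t\le t_j.\tag{21}
$$

Conversely, suppose $u\in I_i$ and $p(u)>h_j+\delta$. Then $i>j$, and (17) gives $\delta B(u)^{2k}<h_i-h_j\le L\{1+\log(t_j/t_i)\}$. Sum the second bound of (19) over $i$, using $w_i=t_i-t_{i+1}$ and monotonicity of $\psi$. This gives

$$
|\{p>h_j+\delta\}|\le(1+C/N)\,t_j\int_0^1\psi\Big(e^{C\epsilon}\{L(1-\log v)/\delta\}^{1/(2k)}\Big)\,dv.
$$

By dominated convergence, the integral tends to one as $k\to\infty$ and $\epsilon\to0$. Fix $k$ and $\epsilon$ so that the right side is at most $e^\sigma t_j$ for all large $N$. Then

$$
\widehat Q_p(1-t)\le h_j+\delta\qquad\text{for }t\ge e^\sigma t_j.\tag{22}
$$

**Accuracy.** Let $e^\sigma t_J\le t<1$, and take the least $j$ with $e^\sigma t_j\le t$. If $j=1$, then (22) gives $\widehat Q_p(1-t)\le Q(\alpha)+\delta\le\eta$. If $j>1$, then (20) gives $t<e^{2\sigma}t_j$, so $\widehat Q_p(1-t)\le Q(1-t)+2\delta$.

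For the other direction, $t>t_1$ implies $Q(1-t)\le Q(\alpha)\le\eta$, and $\widehat Q_p\ge0$ suffices. Otherwise choose $j<J$ with $t_{j+1}<t\le t_j$. Then (20) and (21) give $\widehat Q_p(1-t)\ge Q(1-t)-3\delta$.

Thus $|\widehat Q_p-Q|\le\eta$ on $(0,1-e^\sigma t_J]$. Taking the largest multiple $N$ of six with $4kN<R$ gives $H_R(\eta)\ge e^{-\sigma}/t_J\ge e^{cR}$ for large $R$. ∎
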